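# NONPARAMETRIC CHECKS FOR SINGLE-INDEX MODELS UNDER ADAPTED DESIGNS

Claude

*Autonomous unpublished manuscript*

Stute and Zhu (2005) stated a linear expansion of a weighted residual sum for testing the single-index model with i.i.d. data. We construct a statistic of the same type which has such an expansion when the covariates depend on the past in an arbitrary, unknown way. The errors are martingale differences with bounded conditional variance, and the link has Hölder smoothness $r>1/2$. Up to a slowly growing factor, the expected remainder is at most $(n^{1/(2r+1)}+p\log n)/\sqrt n$. If this bound tends to zero and the errors have bounded conditional moments of some order above two, a standardized version is asymptotically normal under the null model, uniformly over designs. Under a minorization condition on the design, the test has power at the rate $n^{-1/2}$ against deviations correlated with a direction normal to the model. In fixed dimension, under regularity conditions on the link and the design density, it attains the optimal local power for i.i.d. data with Gaussian errors. For $r\le1/2$ no test has both our level and our power guarantee.

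**1. Introduction.** Let $m(x)$ be the conditional mean of a response $Y$ when a $p$-vector of covariates takes the value $x$. The single-index model asserts that $m(x)=\Phi(\beta^Tx)$, with the direction $\beta$ and the link $\Phi$ both unknown. It reduces a $p$-dimensional smoothing problem to a one-dimensional one, and so strong a reduction should be tested.

For i.i.d. data, Stute and Zhu [23] proposed the score statistic $n^{-1/2}\sum_t\hat\varepsilon_tW(X_t)$, where the $\hat\varepsilon_t$ are residuals and $W$ is a weight function. Their main result, Theorem 2.1, represents it as a drift plus a normalized sum of centered variables plus $o_{\mathbb P}(1)$, under alternatives at distance $n^{-1/2}$. They assume a fixed dimension, two derivatives of the link and of the projected weight on the quantile scale, bounded index densities, and a root-$n$ consistent estimator of $\beta$. Other checks and related expansions are in [1, 6, 9, 10, 11, 17, 28]. Semiparametric specification tests for time series are in [7, 15]. This literature works with independent or stationary, weakly dependent observations.

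In sequential experiments and in systems with feedback, the next covariate is chosen in the light of earlier responses. The design may then have no limit law, and it may fail to identify $\beta$. A residual computed from the whole sample also involves later covariates, which are correlated with the current error.

The purpose of this paper is to remove the assumptions on the sampling mechanism from the expansion. We change the statistic by computing residuals and weights recursively. Each weight is $W(X_t)$ minus a correction, which keeps the weights nearly orthogonal to the estimation error along the observed path. For links of smoothness $r>1/2$ and martingale difference errors with bounded conditional variance, Theorem 2.1 gives the expansion for every adapted design, with a finite-sample bound on the remainder. It needs no stationarity, mixing, density, identifiability or estimator of $\beta$. With bounded conditional error moments of an order above two, it yields a test of asymptotically exact level when $p\log n=o(\sqrt n)$.

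Power does require an informative design. Theorem 2.3 gives root-$n$ power when the conditional law of the covariates dominates a multiple of a fixed law, under which the deviation is correlated with a normal direction. Theorem 2.4 treats fixed $p$, a nonconstant $C^1$ link, and designs which forget their past, at whatever rate, and have a suitable limiting density on a convex set. There the weights converge to the part of $W$ orthogonal to the tangent space of the model. For such i.i.d. designs with Gaussian errors, protection against arbitrary feedback therefore costs no local power. Theorem 2.6 shows that the condition $r>1/2$ cannot be relaxed.

Section 2 contains the construction, the results and a comparison with earlier work. Section 3 gives examples, one of which shows that the expansion in [23] needs correction even for independent data. Proofs are in Section 4.

**2. Main theorems.** Let $\mathcal H_t$ be generated by $(X_j,Y_j)$, $j\le t$, and be trivial for $t\le0$. Write $\mathbb E_t$ for expectation given $\mathcal H_{t-1}$ and $X_t$. We consider
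$$
Y_t=m(X_t)+n^{-1/2}s(X_t)+\varepsilon_t,\qquad m(x)=\Phi(\beta^Tx),\qquad \mathbb E_t\varepsilon_t=0,\qquad 1\le t\le n. \tag{2.1}
$$
The null model is $s=0$. The law of $X_t$ given $\mathcal H_{t-1}$ is unrestricted, and this is what we mean by an adapted design. Deterministic designs are included. Unless declared fixed, all ingredients of (2.1), including $p$, may depend on $n$.

Fix $r>1/2$, let $n\ge3$, and choose numbers $1\le R\le L\le n$ and $0<\eta\le1/4$. Put
$$
\kappa=n^{1/(2r+1)}+p\log n,\qquad \Lambda=\eta^2n/\kappa,\qquad a=(1000L^2)^{-1}.
$$
Let $[y]_c$ be the point of $[-c,c]$ nearest to $y$. With $k$ the largest integer strictly below $r$, the norm $\|g\|_r$ is the sum of the sup norms of $g,\dots,g^{(k)}$ and the Hölder seminorm of order $r-k$ of $g^{(k)}$, all on $[-R,R]$. A *ridge function* is a function $x\mapsto g(\theta^Tx)$. We write $\nu(F)$ for $\int F\,d\nu$, and $C_r$ for constants depending only on $r$.

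We begin with a prior on finitely many ridge functions. Let $J$ be the least integer with $2^J\ge n^{r/(2r+1)}$. By [24, Theorem 2.7.1], the ball $\{\|g\|_r\le L\}$ contains an $L2^{-j}$-net $N_j$ in the sup norm with $\log|N_j|\le C_rR2^{j/r}$. Let $\Theta$ be an $n^{-4}$-net of $\{\|\theta\|\le n\}$ with at most $(3n^5)^p$ points. Draw

- a level $j\in\{J+1,\dots,2J\}$ with probability $\omega_j\propto2^{-j(1+1/(2r))}$;
- a triple $(g_0,g_1,g_2)$ uniformly from those in $N_J\times N_j\times N_{j-1}$ with $\|g_1-g_2\|_\infty\le3L2^{-j}$;
- a vector $\theta$ uniformly from $\Theta$.

Let $\pi$ be the law of the function
$$
f(x)=\{g_0+\omega_j^{-1}(g_1-g_2)\}([\theta^Tx]_R). \tag{2.2}
$$
Since $\omega_j\ge2^{-(j-J)(1+1/(2r))}\ge4^{J-j}$ and $j\le2J$, we have $|f|\le4L$.

We update two distributions. The first, $\pi_t$, starts from $\pi_1=\pi$ and supplies residuals. The second, $q_t$, lives on pairs $(f,e)$ with $e=\pm1$ and supplies weights. Under $q_1$, $f$ has law $\pi$ and $e$ is an independent fair sign.

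If $\|X_t\|>R$, we discard the observation: $w_t=\hat\varepsilon_t=0$, and nothing is updated. Otherwise we put
$$
\hat m_t=\pi_t(f(X_t)),\qquad \hat\varepsilon_t=Y_t-\hat m_t,\qquad d_t=d_t(f)=f(X_t)-\hat m_t,
$$
$$
G_t=q_t(e\,d_t),\qquad w_t=[W(X_t)-\Lambda G_t]_L, \tag{2.3}
$$
and update by
$$
\pi_{t+1}\propto\pi_t\exp\{[a\,d_t\hat\varepsilon_t]_1-a\,d_t^2/2\},\qquad
q_{t+1}\propto q_t\exp\{a(\eta e\,w_td_t-d_t^2)\}. \tag{2.4}
$$
Thus $q_t$ favors functions close to the fit whose deviations from it have been correlated with past weights, and (2.3) works against that correlation. The weight $w_t$ does not use $Y_t$. Our statistic is
$$
\hat T_n=\hat T_n(n),\qquad \hat T_n(k)=n^{-1/2}\sum_{t\le k}w_t\hat\varepsilon_t .
$$

THEOREM 2.1. *Assume* (2.1) *and the following conditions.*

A (i) *$\|\Phi\|_r\le L/2$ and $\|\beta\|\le n$, and $|\beta^TX_t|\le R$ whenever $\|X_t\|\le R$.*

A (ii) *On $\{\|X_t\|\le R\}$ we have $\mathbb E_t\varepsilon_t^2\le L^2$ and $|s(X_t)|\le L\sqrt n$. Moreover, $\sum_t\mathbb E[(s^2+W^2)(X_t)1_{\{\|X_t\|\le R\}}]\le nL^2$.*

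*Then, for every adapted design,*
$$
\hat T_n(k)=n^{-1}\sum_{t\le k}w_ts(X_t)+n^{-1/2}\sum_{t\le k}w_t\varepsilon_t+\Delta_k, \tag{2.5}
$$
*where the second sum is a martingale and*
$$
\mathbb E\max_{k\le n}|\Delta_k|\le\frac{C_rL^3}{\eta^2}\cdot\frac{n^{1/(2r+1)}+p\log n}{\sqrt n}. \tag{2.6}
$$

The conditions on $\beta$ are automatic if $\|\beta\|\le1$. Their more general form lets one rescale high-dimensional covariates. For $r=2$ and fixed $p,L,\eta$, the remainder is of order at most $n^{-3/10}$.

The quadratic variation in (2.5) may remain random in the limit, so ordinary Studentization need not give a normal law. We stop the sum instead. Put $n_0=\lceil\eta^{1/2}n\rceil$ and
$$
\hat\sigma^2=\max\Big\{\eta,\ n_0^{-1}\sum_{t\le n_0}w_t^2\hat\varepsilon_t^2\Big\}.
$$
Let $\xi_t=w_t\hat\varepsilon_t/(\hat\sigma\sqrt n)$ for $n_0<t\le n$. For $n<t\le2n$, let $\sqrt n\,\xi_t$ be fair signs, independent of each other and of the data. Define
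$$
\tau=\min\Big\{k:\sum_{n_0<t\le k}\xi_t^2\ge1\Big\}\le2n,\qquad \bar T_n=\sum_{n_0<t\le\tau}\xi_t .
$$
The asymptotic results use two more conditions.

B (i) $\mathbb E_t|\varepsilon_t|^\gamma\le M$ for fixed $M$ and fixed $\gamma\in(2,4]$.

B (ii) $L\to\infty$ and $\eta^{-3}\kappa n^{-1/2}\to0$. For each $c>0$, $\eta L^c\to0$ and $\eta n^c\to\infty$.

COROLLARY 2.2. *Under* A *and* B,
$$
\bar T_n=\frac1{n\hat\sigma}\sum_{n_0<t\le\tau\wedge n}w_ts(X_t)+Z_n,\qquad Z_n\to\mathcal N(0,1)\ \text{in distribution}. \tag{2.7}
$$
*In particular, $\bar T_n$ is asymptotically standard normal under the null model, uniformly over all adapted designs and all links, indices and errors satisfying these conditions.*

With $z_\alpha$ the upper $\alpha$-quantile of $\mathcal N(0,1)$, we reject if $\bar T_n>z_\alpha$, or if $|\bar T_n|>z_{\alpha/2}$ in the two-sided case.

Zero weights would also satisfy (2.5), so we must show that the correction in (2.3) preserves the signal. For a finite measure $\nu$, call a function $v$ a *$K$-normal under $\nu$* if $|v|\le K$ and
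$$
|\nu(v(f-m))|\le K\,\nu((f-m)^2)\quad\text{for all bounded continuous ridge functions } f. \tag{2.8}
$$
Geometrically, $v$ is perpendicular to the model at $m$, and the model has bounded curvature in that direction. Let $P_{t,\ell}$ denote the conditional law of $X_t$ given $\mathcal H_{t-\ell}$.

THEOREM 2.3. *Assume* A *and* B, *and let $s=cW$ with fixed $c>0$. Suppose that there are fixed $0<\delta\le1\le K$ and $\ell\ge1$ such that, for all large $n$:*

(i) *$|W|\le K$ and $\mathbb E_t\varepsilon_t^2\ge\delta$;*

(ii) *$P_{t,\ell}\ge\delta\nu$ for $\ell<t\le n$, where $\nu$ is a nonrandom probability measure on $\{\|x\|\le R\}$;*

(iii) *$\nu(vW)\ge\delta$ for some $K$-normal $v$ under $\nu$.*

*Then, for some $b>0$ depending only on $\delta,K,M,\gamma$,*
$$
\liminf_n\mathbb P(\bar T_n>z_\alpha)\ge\mathbb P(\mathcal N(bc,1)>z_\alpha).
$$

Here $p,\nu$ and $v$ may depend on $n$. The test does not use $\nu,v,\delta,K$ or $\ell$.

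We next identify the limit when the design settles down to a law $P$. The tangent space of the model is the closed subspace
$$
\mathcal T=\{g(\beta^Tx)+\Phi'(\beta^Tx)\,c^Tx:\ g(\beta^T\cdot)\in L_2(P),\ c\in\mathbb R^p\}
$$
of $L_2(P)$. Let $W^*$ be $W$ minus its projection onto $\mathcal T$, and put $\dot m(x)=\|x\|\sup_{|u|\le\|x\|}|\Phi'(u)|$.

THEOREM 2.4. *Assume* A, B, *$R\to\infty$ and the following conditions.*

C (i) *$p,\Phi,\beta,s,W$ are fixed, $\|\beta\|=1$, $\Phi\in C^1$, and $\mathbb E_t\varepsilon_t^2=\varsigma^2(X_t)$ for a fixed bounded function $\varsigma$.*

C (ii) *$P$ is a fixed law on an open convex set $O$, with a density bounded away from zero on compact subsets of $O$. The function $m$ is not constant on $O$.*

C (iii) *For each compact $S\subset O$ and each $\delta>0$ there is an $\ell$ such that $\mathbb P\{P_{t,\ell}\ge(1-\delta)P|_S\}\ge1-\delta$ for all large $n$ and $\ell<t\le n$.*

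C (iv) *$W,s,\dot m\in L_2(P)$, and the variables $(W^2+W^{*2}+s^2+\dot m^2)(X_t)$ are uniformly integrable over $t$ and $n$.*

*Then*
$$
\hat T_n=\mu+n^{-1/2}\sum_{t=1}^n\varepsilon_tW^*(X_t)+o_{\mathbb P}(1)\ \to\ \mathcal N(\mu,\sigma^2), \tag{2.9}
$$
*where $\mu=P(sW^*)$ and $\sigma^2=P(\varsigma^2W^{*2})$. If $\sigma>0$, then $\bar T_n=\hat T_n/\sigma+o_{\mathbb P}(1)$.*

For i.i.d. data with design law $P$, condition C(iii) is trivial and C(iv) reduces to square integrability.

COROLLARY 2.5. *In Theorem* 2.4, *let the data be i.i.d., with $\mathcal N(0,\varsigma^2)$ errors independent of the covariates, and let $W=s\notin\mathcal T$. The test $\bar T_n>z_\alpha$ has limiting power*
$$
\mathbb P\big(\mathcal N(\|W^*\|_{L_2(P)}/\varsigma,\,1)>z_\alpha\big).
$$
*No test has larger limiting power if its level is asymptotically at most $\alpha$, uniformly over the i.i.d. null models satisfying* A(i) *with the same design and error laws.*

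Our last theorem concerns the smoothness assumption.

THEOREM 2.6. *Let $0<r\le1/2$, $p=R=2$, and let the errors be independent $\mathcal N(0,1)$. Suppose a sequence of tests has asymptotic level at most $\alpha$, uniformly over deterministic designs in $[0,1]^2$ and regression functions $\Phi(x_1)$ with $\|\Phi\|_r\le9$. Consider i.i.d. uniform covariates on $[0,1]^2$, independent of the errors, and the regression function $x_1+cn^{-1/2}W(x)$, where $|W|\le1$ and $c>0$. The limiting power is at most $\alpha+c^2$ if $r=1/2$, and at most $\alpha$ if $r<1/2$.*

For $r>1/2$ and, say, $W(x)=x_2^2$, Theorem 2.3 and Lemma 4.5 below give a gain over $\alpha$ which is linear in small $c$. Hence Corollary 2.2 and Theorem 2.3 cannot both extend to $r\le1/2$, whatever test is used.

REMARK 2.7. If $p\le n^{1/2-\epsilon}$ for some $\epsilon>0$, one may take $\eta=\exp(-\sqrt{\log n})$, $L=\log n$ and $R=\log L$. Under B(i) and $\|\beta\|\le1$, condition A then holds for large $n$ whenever $\|\Phi\|_r$, $\sup_{\|x\|\le R}|s|$ and $\sup_{\|x\|\le R}|W|$ are bounded by a polynomial in $R$. No constants need be known. More slowly varying sequences satisfy B(ii) whenever $p\log n=o(\sqrt n)$. The support of $\pi$ is finite but of superpolynomial size, and we make no claim of computational efficiency.

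DISCUSSION 2.8. Compared with Theorem 2.1 of [23], the expansion (2.5) drops independence, identical distributions, the design moments and densities, the estimator of $\beta$, and all smoothness of $W$ and $s$. It allows growing dimension and comes with a rate. Some hypotheses are not nested, however. We bound conditional error moments, and we impose smoothness on $\Phi$ itself. The explicit form (2.9) also uses a joint design density, for which Section 3.3 offers an alternative.

The function $W^*$ agrees with the function $W-\mathbb E(W\mid\beta^TX)$ of [23] exactly when the latter is orthogonal to $\Phi'(\beta^TX)X$. Section 3.4 explains why the additional projection is needed. Projecting scores off the tangent space is a known principle; see Bickel, Ritov and Stoker [2] and, for optimal single-index tests with independent data, Escanciano and Song [10]. What is new in Corollary 2.5 is that the bound is attained by a test valid for every adapted design. The time series tests of [7, 15] assume stationarity and rates of absolute regularity, while those of [12, 27] concern parametric hypotheses with regressors of unit root type.

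The closest method is that of Deshpande, Mackey, Syrgkanis and Taddy [8], who build predictable decorrelating weights recursively in a linear model with an unknown sampling rule. Lin, Khamaru and Wainwright [16] allow a nonparametric nuisance component, with known or consistently estimated selection probabilities. Recent work uses a stability condition [21], or importance weights and realized quadratic variation [14]. Our null model is both infinite-dimensional and nonconvex, and the level guarantee uses no information on the sampling rule.

Several tools are borrowed. Exponential weighting and truncated scores follow Catoni [4, 5]. Rule (2.3) is in the spirit of defensive forecasting [26] and of the drift-plus-penalty method [19]. The random level in (2.2) is the debiasing device of Rhee and Glynn [20]. Stopping at a prescribed information goes back to Lai and Siegmund [13], and padding a martingale with independent variables is used by Bolthausen [3]. Lemma 4.5 rests on the proportionality of average derivatives to the index [22].

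**3. Examples and applications.**

3.1. *Single-index autoregression.* Let $X_t=(Y_{t-1},\dots,Y_{t-p})^T$. Corollary 2.2 applies under A and B whether or not the recursion is stable.

Now fix $p$, a unit vector $\beta$ and bounded functions $s,W$. Let $\Phi\in C^1$ be fixed and nonconstant, with $\Phi$ and $\Phi'$ bounded, and let the errors be i.i.d. $\mathcal N(0,1)$. The $p$-step transition density is a product of normal densities with bounded means. It therefore lies between $\exp\{-\|x\|^2/2\pm C(1+\|x\|)\}$, whatever the initial state.

By Doeblin's theorem the null chain is uniformly ergodic, and the density of its invariant law $P$ obeys the same bounds. Since the $p$-step density is bounded, the $j$-step densities converge uniformly to that of $P$. For fixed $j\ge p$, the alternative changes them by $O(n^{-1/2})$, uniformly. This gives C(ii) and C(iii).

If $X_1\sim P$, the densities of the $X_t$ relative to $P$ are bounded in $L_2(P)$. As $W^*$ and $\dot m$ have all moments under $P$, C(iv) follows. Thus (2.9) holds under A and B with $R\to\infty$.

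3.2. *Experiments with occasional exploration.* Suppose that at each step $X_t$ is drawn from a law $\nu$ on $\{\|x\|\le R\}$ with probability $\delta$, and is otherwise chosen by any rule. Then condition (ii) of Theorem 2.3 holds with $\ell=1$. The analyst need not know which steps were exploratory. If $\nu$ is uniform on a fixed ball, $m$ is a fixed $C^1$ ridge function which is nonconstant there, and $W$ is fixed and bounded, Lemma 4.5 shows that (iii) holds with suitable constants whenever $W\notin\mathcal T$.

For growing $p$, let $\nu$ be the product of a law $\nu_0$ for $(x_1,x_2)$ and any law for the other coordinates. Averaging over those coordinates turns a ridge function into a ridge function of $(x_1,x_2)$. By Jensen's inequality, a $K$-normal for the averaged $m$ under $\nu_0$ is a $K$-normal under $\nu$. Condition (iii) can thus be verified in two dimensions, with constants free of $p$.

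3.3. *Discrete covariates.* For i.i.d. data with bounded $X$, the proof of Theorem 2.4 uses C(ii) only to approximate $W^*$ by normals. It can be dropped if $W^*$ is itself a normal under $P$. Suppose that $\Phi\in C^2$, that $W^*$ is bounded and that, for unit vectors $\theta$ with $\theta^T\beta\ge0$,
$$
\|\mathbb E(W^*\mid\theta^TX)\|_2\le C\|\theta-\beta\|,\qquad \|\theta-\beta\|\le C\|m-\mathbb E(m\mid\theta^TX)\|_2 .
$$
For $f=g(\theta^T\cdot)$ put $m_\theta=\Phi(\theta^T\cdot)$. Then $|P(W^*(f-m_\theta))|\le C\|\theta-\beta\|\,\|f-m_\theta\|_2$. Taylor's formula and $W^*\perp\mathcal T$ give $P(W^*(m_\theta-m))=O(\|\theta-\beta\|^2)$. Both bounds are $O(\|f-m\|_2^2)$, which is (2.8).

3.4. *The original statistic.* Two features of Theorem 2.1 in [23] require correction.

The first is a boundary effect. Take $X$ standard normal, $\hat\beta=\beta$, $Y\equiv1$ and $W\equiv1$. The hypotheses hold, and the theorem asserts that the statistic is $o_{\mathbb P}(1)$. With the kernel $K$ and bandwidth $h$ of that paper, the statistic equals
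$$
n^{-1/2}\Big\{n-\frac1{(n-1)h}\sum_{0<|j|<n}(n-|j|)K\Big(\frac j{nh}\Big)\Big\}
=\sqrt n\,h\Big\{\int|u|K(u)\,du+o(1)\Big\}+O\Big(\frac1{\sqrt n\,h}\Big).
$$
Their condition C(i) forces $\sqrt n\,h\to\infty$, so this diverges.

The second is the drift. Let $X\sim\mathcal N(0,I_2)$, let $\beta=(1,0)^T$, let $\Phi$ be the normal distribution function, and take $s=W=\Phi'(x_1)x_2$. The drift stated in [23] is $\mathbb Es^2>0$. Yet $m+n^{-1/2}s$ is within $O(1/n)$ in $L_2$ of the single-index function $\Phi(x_1+n^{-1/2}x_2)$. With Gaussian errors the two laws of the sample merge in total variation, so a test with that drift cannot hold its level uniformly. The relevant term is lost in the proof of their Lemma 4.7, where $W_j$ is replaced by $\bar W(U_j)$ in front of $\hat U_j-U_j$. In (2.9), $\mu=0$ for every $s\in\mathcal T$.

**4. Proofs.** At retained times put
$$
W_t=W(X_t),\quad \tilde s_t=n^{-1/2}s(X_t),\quad D_t=m(X_t)-\hat m_t,\quad u_t=u_t(f)=f(X_t)-m(X_t).
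$$
At discarded times these symbols, and also $d_t$ and $G_t$, are zero. Then $d_t=D_t+u_t$, $|d_t|\le8L$, $|D_t|\le5L$, and (2.5) holds with
$$
\Delta_k=n^{-1/2}\sum_{t\le k}w_tD_t .
$$
Lemmas 4.1–4.3 bound this sum. Lemmas 4.4 and 4.5 are needed for the power results.

We write $x\lesssim y$ if $x\le C_rL^cy$ for an absolute constant $c$. Under B(ii), such factors are absorbed by any positive power of $\eta$. We use the Gibbs inequality $\log\pi(e^F)\ge\rho(F)-\mathrm{KL}(\rho,\pi)$, where KL is relative entropy. Also, for $\mathcal H_t$-measurable $\zeta_t$, Doob's inequality on each residue class modulo $\ell$ gives
$$
\mathbb E\max_k\Big|\sum_{t\le k}\{\zeta_t-\mathbb E(\zeta_t\mid\mathcal H_{t-\ell})\}\Big|\le2\Big(\ell\sum_t\mathbb E\zeta_t^2\Big)^{1/2}. \tag{4.1}
$$

Let $\mathcal M$ consist of the functions $g([\theta^Tx]_R)$ with $\|g\|_r\le L$ and $\|\theta\|\le n$. By A(i), $m$ agrees at all retained points with a member of $\mathcal M$. The first lemma gives a random approximation whose bias is as small as its mean squared error.

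LEMMA 4.1. *For each $m'\in\mathcal M$ there is a probability measure $\rho$ such that $\mathrm{KL}(\rho,\pi)\le C_rR\kappa$ and, for $\|x\|\le R$,*
$$
|\rho(f(x))-m'(x)|\le C_rL\kappa/n,\qquad \rho(\{f(x)-m'(x)\}^2)\le C_rL^2\kappa/n.
$$

PROOF. Let $g$ be the link of $m'$, and let $g^{[j]}$ be a nearest point of $N_j$. Replace the index by a nearest point of $\Theta$. This changes $m'(x)$ by at most $L(Rn^{-4})^{r\wedge1}\le L/n$.

Let $\rho$ be the law of (2.2) with this index, with $j$ drawn from $(\omega_j)$, and with the triple $(g^{[J]},g^{[j]},g^{[j-1]})$. By telescoping, the mean link is $g^{[2J]}$, which is within $L4^{-J}\le L\kappa/n$ of $g$. Since $1/r<1+1/(2r)<2$, the variance is at most
$$
9L^2\sum_j4^{-j}/\omega_j\le C_rL^24^{-J},
$$
and
$$
\mathrm{KL}(\rho,\pi)\le C_rR\sum_j\omega_j2^{j/r}+p\log(3n^5)\le C_rR\kappa .
$$
The bias is also at most $2L$, so its square is at most $C_rL^2\kappa/n$. □

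LEMMA 4.2. *Under* A, $\ \mathbb E\sum_t\{D_t^2+\pi_t(d_t^2)\}\le C_rL^3\kappa$.

PROOF. Fix a retained time and drop the index $t$. Put $z=ad\hat\varepsilon$ and $\bar\varepsilon=\mathbb E_t\hat\varepsilon=D+\tilde s$. Then $|\bar\varepsilon|\le6L$ and $\mathbb E_t\hat\varepsilon^2\le37L^2$. Hence
$$
\mathbb E_tz^2\le0.037ad^2,\qquad |ad\bar\varepsilon|\le0.048,\qquad ad^2\le0.064 .
$$
We have $|[z]_1-z|\le z^2$ and $e^{[z]_1}\le1+z+2z^2$, so
$$
\mathbb E_te^{[z]_1-ad^2/2}\le(1+ad\bar\varepsilon+0.074ad^2)(1-ad^2/4)\le1+ad\bar\varepsilon-ad^2/8 .
$$
Let $\mathcal Z_t$ be the normalizing constant in the update of $\pi_t$. Since $\pi_t(d)=0$, Jensen's inequality gives
$$
\mathbb E_t\log\mathcal Z_t\le-a\,\pi_t(d^2)/8. \tag{4.2}
$$
In the other direction, $\bar\varepsilon=d+\tilde s-u$ and $d^2\ge D^2/2-u^2$ give
$$
a^{-1}\mathbb E_t([z]_1-ad^2/2)\ge d\bar\varepsilon-0.54d^2\ge0.21d^2-(\tilde s-u)^2\ge0.1D^2-3u^2-2\tilde s^2. \tag{4.3}
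$$
The product of the $\mathcal Z_t$ is the $\pi$-integral of the product of the update factors. Apply the Gibbs inequality with the $\rho$ which Lemma 4.1 provides for $m$, and take expectations. By (4.2) and (4.3),
$$
\mathbb E\sum_t\{0.1D_t^2+\pi_t(d_t^2)/8\}\le a^{-1}\mathrm{KL}(\rho,\pi)+\mathbb E\sum_t\{3\rho(u_t^2)+2\tilde s_t^2\}\le C_rL^3\kappa.\qquad\square
$$

The next lemma rests on an inequality which holds for every data sequence. This is why the design can be arbitrary.

LEMMA 4.3. *Under* A,
$$
\mathbb E\max_k\Big|\sum_{t\le k}w_tD_t\Big|\le C_rL^3\kappa/\eta^2, \tag{4.4}
$$
$$
\mathbb E\sum_tq_t(d_t^2)+\mathbb E\max_{0\le k\le n}\Big(-\sum_{t\le k}w_tG_t\Big)\lesssim\kappa/\eta. \tag{4.5}
$$
*For each $m'\in\mathcal M$, with the last sum taken over retained times,*
$$
\mathbb E\max_k\Big|\sum_{t\le k}w_t(m'-m)(X_t)\Big|\lesssim\frac\kappa{\eta^2}+\frac1\eta\,\mathbb E\sum_t(m'-m)^2(X_t). \tag{4.6}
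$$

PROOF. The exponent $y=a(\eta ew_td_t-d_t^2)$ satisfies $|y|\le9aL|d_t|\le0.072$ and $y^2\le ad_t^2/2$. Since $e^y\le1+y+y^2$, the logarithm of the normalizing constant in the update of $q_t$ is at most $a\eta w_tG_t-aq_t(d_t^2)/2$.

Sum over $t\le k$. Apply the Gibbs inequality to the product of the measure $\rho$ for $m'$ and a point mass at either sign. Put $D_t'=m'(X_t)-\hat m_t$ at retained times and $D'_t=0$ otherwise. Lemma 4.1 gives $|\rho(d_t)-D_t'|\le C_rL\kappa/n$ and $\rho(d_t^2)\le2D_t'^2+C_rL^2\kappa/n$. Therefore, for all $k$,
$$
\eta\Big|\sum_{t\le k}w_tD_t'\Big|+\frac12\sum_{t\le k}q_t(d_t^2)\le\eta\sum_{t\le k}w_tG_t+2\sum_{t\le k}D_t'^2+C_rL^3\kappa. \tag{4.7}
$$

Clipping moves a number toward zero, so $w_t(W_t-\Lambda G_t)\ge w_t^2$. Thus $\Lambda w_tG_t\le W_t^2/4$, and
$$
\mathbb E\max_k\ \eta\sum_{t\le k}w_tG_t\le L^2\kappa/(4\eta).
$$
With $D_t'=D_t$, (4.7) and Lemma 4.2 now give (4.4) and the first part of (4.5). The second part follows because the left side of (4.7) is nonnegative. For (4.6), use $D_t'^2\le2D_t^2+2(m'-m)^2(X_t)$ in (4.7) and combine with (4.4). □

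PROOF OF THEOREM 2.1. Divide (4.4) by $\sqrt n$. The martingale property holds because $w_t$ is a bounded function of the past and $X_t$. □

Lemma 4.2 also gives
$$
\mathbb E\sum_tw_t^2(\hat\varepsilon_t-\varepsilon_t)^2\lesssim\kappa. \tag{4.8}
$$
Under A and B this implies
$$
\max_k\Big|\sum_{t\le k}w_t^2(\hat\varepsilon_t^2-\mathbb E_t\varepsilon_t^2)\Big|=o_{\mathbb P}(n_0). \tag{4.9}
$$
Indeed, by the Cauchy–Schwarz inequality, replacing $\hat\varepsilon_t^2$ by $\varepsilon_t^2$ has expected cost $\lesssim\sqrt{n\kappa}\le n^{3/4}$ for large $n$. The remaining martingale has maximum $O_{\mathbb P}(L^2n^{2/\gamma})$. This follows from Doob's inequality and the bound $\mathbb E|\sum\zeta_t|^q\le2\sum\mathbb E|\zeta_t|^q$ for martingale differences and $1\le q\le2$ [25], used with $q=\gamma/2$.

PROOF OF COROLLARY 2.2. Define $\xi_t^0$ like $\xi_t$, with $\varepsilon_t$ in place of $\hat\varepsilon_t$. The variables $\xi_t^01_{\{t\le\tau\}}$, $t>n_0$, are martingale differences. Since $\hat\sigma^2\ge\eta$,
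$$
\mathbb E\max_t(\xi_t^0)^2\le L^2(nM)^{2/\gamma}/(n\eta)+1/n\to0 .
$$
By (4.8), $\sum_t(\xi_t-\xi_t^0)^2\to0$ in probability. Hence $\max_t|\xi_t|\to0$, so $\sum_{t\le\tau}\xi_t^2\to1$ and then $\sum_{t\le\tau}(\xi_t^0)^2\to1$, all in probability.

The row sums of a martingale difference array are asymptotically $\mathcal N(0,1)$ if its maximum tends to zero in $L_2$ and its sum of squares tends to one in probability [18, Theorem 2.3]. This applies to $\sum_{t\le\tau}\xi_t^0$. By (2.5), that sum differs from $Z_n$ by at most $2\eta^{-1/2}\max_k|\Delta_k|=o_{\mathbb P}(1)$. The argument holds along every admissible sequence of laws, which gives uniformity. □

We turn to power. The next lemma compares our weights with any weights that are normal to the model, even if these depend on unknown quantities.

LEMMA 4.4. *Assume* A. *Let $v_t$ be a function of the past and $X_t$, bounded by $L$ and zero at discarded times. Suppose that, for some $K,\ell\ge1$, all $t$ and all $f$ in the support of $\pi$,*
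$$
|\mathbb E(v_tu_t(f)\mid\mathcal H_{t-\ell})|\le K\,\mathbb E(u_t(f)^2\mid\mathcal H_{t-\ell}). \tag{4.10}
$$
*Then*
$$
\mathbb E\max_{0\le k\le n}\sum_{t\le k}(w_t-v_t)(w_t-W_t)\lesssim K\ell^2\eta n .
$$
*In particular, under* B *and for fixed $K,\ell$, the maximum is $o_{\mathbb P}(n_0)$.*

PROOF. Since $w_t$ is the projection of $W_t-\Lambda G_t$ onto an interval containing $v_t$,
$$
(w_t-v_t)(w_t-W_t)\le\Lambda G_t(v_t-w_t).
$$
By (4.5) and $\Lambda\kappa/\eta=\eta n$, it suffices to prove
$$
\mathbb E\max_k\Big|\sum_{t\le k}v_tG_t\Big|\lesssim K\ell^2\kappa/\eta. \tag{4.11}
$$

Let $Q_t=q_t\otimes\pi_t$, a law for $(f,e,f')$, and put
$$
U_t=e\{u_t(f)-u_t(f')\},\qquad V_t=u_t(f)^2+u_t(f')^2 .
$$
Then $G_t=Q_t(U_t)$, $U_t^2\le2V_t$ and $V_t\le50L^2$. Lemma 4.2 and (4.5) give $\mathbb E\sum_tQ_t(V_t)\lesssim\kappa/\eta$.

We first show that $Q_t$ moves slowly. Regard $\sqrt{Q_t}$ as a Euclidean unit vector. We have $Q_{t+1}\propto Q_te^y$, where $y$ is the sum of the two exponents in (2.4). Here $|y|\le2$ and $\mathbb E_ty^2\lesssim d_t(f)^2+d_t(f')^2$. Normalizing a vector at most doubles its distance from a unit vector, and $|e^{y/2}-1|\le|y|$. Hence
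$$
\mathbb E\sum_t\big\|\sqrt{Q_{t+1}}-\sqrt{Q_t}\big\|^2\le4\,\mathbb E\sum_tQ_t(y^2)\lesssim\kappa/\eta .
$$
Put $Q_t'=Q_{(t-\ell+1)\vee1}$, which is $\mathcal H_{t-\ell}$-measurable, and $H_t=\|\sqrt{Q_t}-\sqrt{Q_t'}\|$. The triangle inequality gives $\mathbb E\sum_tH_t^2\lesssim\ell^2\kappa/\eta$. Moreover,
$$
Q_t'(V_t)\le2Q_t(V_t)+100L^2H_t^2,
$$
and, by the Cauchy–Schwarz inequality,
$$
|Q_t(U_t)-Q_t'(U_t)|\le H_t\{Q_t(U_t^2)^{1/2}+Q_t'(U_t^2)^{1/2}\}\le H_t^2+Q_t(V_t)+Q_t'(V_t).
$$
Both right-hand sides have expected sum $\lesssim\ell^2\kappa/\eta$.

We may therefore replace $v_tG_t$ in (4.11) by $\zeta_t=v_tQ_t'(U_t)$. By (4.10),
$$
\mathbb E\sum_t|\mathbb E(\zeta_t\mid\mathcal H_{t-\ell})|\le K\,\mathbb E\sum_tQ_t'(V_t)\lesssim K\ell^2\kappa/\eta .
$$
Finally, $\zeta_t^2\le2L^2Q_t'(V_t)$, so (4.1) bounds the centered part by a quantity $\lesssim(\ell^3\kappa/\eta)^{1/2}\le\ell^2\kappa/\eta$. □

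To use this lemma we need a large supply of normals. They come from quadratic identities satisfied by all ridge functions.

LEMMA 4.5. *Let $\|\beta\|=1$, $\Phi\in C^1$ and $\dot m\in L_2(P)$, and assume* C(ii). *Let $\mathcal V$ be the linear space of functions which, for some $K$ and some compact $S\subset O$, vanish off $S$ and are $K$-normals under $P|_S$. Then the closure of $\mathcal V$ in $L_2(P)$ contains $\mathcal T^\perp$.*

PROOF. Write $(f,g)=\int_Ofg\,dx$. For $\phi,\psi\in C_c^\infty(O)$ and a vector $z\perp\beta$, define the quadratic form
$$
\Gamma(f)=(f,\partial_\beta\phi)(f,\partial_z\psi)-(f,\partial_z\phi)(f,\partial_\beta\psi).
$$
If $f=g(\theta^T\cdot)$, both $\int f\nabla\phi$ and $\int f\nabla\psi$ are multiples of $\theta$. Thus $\Gamma(f)=0$, and in particular $\Gamma(m)=0$. Expand $\Gamma$ at $m$ and use $(m,\partial_z\phi)=(m,\partial_z\psi)=0$. For every continuous ridge function $f$ this gives
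$$
(f-m,\chi)=-\Gamma(f-m),\qquad \chi=(m,\partial_\beta\phi)\,\partial_z\psi-(m,\partial_\beta\psi)\,\partial_z\phi .
$$
If the compact set $S$ contains the supports of $\phi$ and $\psi$, then $|\Gamma(f-m)|\le C\int_S(f-m)^2dx$. The density of $P$ is bounded below on $S$, so $\chi$ divided by this density belongs to $\mathcal V$.

Since $m$ is not constant, we can fix $\phi$ with $(m,\partial_\beta\phi)=1$. Let $h\in L_2(P)$ be orthogonal to $\mathcal V$. Then $h$ is locally integrable on $O$, and
$$
(h,\partial_z\psi)=(m,\partial_\beta\psi)\,c^Tz,\qquad c=\int h\nabla\phi,
$$
for all $\psi$ and all $z\perp\beta$. So $h(x)-\Phi'(\beta^Tx)c^Tx$ has zero distributional derivative in every direction orthogonal to $\beta$. The sections of $O$ are convex, and hence this function agrees almost everywhere with a function of $\beta^Tx$. We have shown that $\mathcal V^\perp\subset\mathcal T$, which is the assertion. □

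PROOF OF THEOREM 2.3. For $t>\ell$ put $\lambda_t=\delta\,(d\nu/dP_{t,\ell})(X_t)\in[0,1]$ and $v_t=\delta K^{-2}\lambda_tv(X_t)$. For $t\le\ell$ put $v_t=0$. For bounded $F$ and $t>\ell$,
$$
\mathbb E(\lambda_tF(X_t)\mid\mathcal H_{t-\ell})=\delta\nu(F).
$$
Together with (2.8) and $P_{t,\ell}\ge\delta\nu$, this proves (4.10). It also gives
$$
\mathbb E(2v_tW_t-v_t^2\mid\mathcal H_{t-\ell})\ge b_0:=\delta^3/K^2 .
$$
For real numbers,
$$
2wW\ge(2vW-v^2)-2(w-v)(w-W),\qquad w^2\le W^2+2w(w-W).
$$
Use the first inequality with Lemma 4.4 and (4.1), and the second with Lemma 4.4 for $v_t\equiv0$. Uniformly in $k\le n$, we obtain
$$
\sum_{t\le k}w_tW_t\ge b_0k/2-o_{\mathbb P}(n_0),\qquad \sum_{t\le k}w_t^2\le\sum_{t\le k}W_t^2+o_{\mathbb P}(n_0). \tag{4.12}
$$
The second bound uses only A and B.

By (4.12) and the Cauchy–Schwarz inequality, $n_0^{-1}\sum_{t\le n_0}w_t^2$ lies between $b_0^2/(4K^2)$ and $K^2$, up to $o_{\mathbb P}(1)$. By (4.9), therefore, $b_1\le\hat\sigma\le b_2$ with probability tending to one. Here and below the $b_i$ are positive and depend only on $\delta,K,M,\gamma$. On this event,
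$$
\sum_{n_0<t\le k}\xi_t^2\le M^{2/\gamma}K^2k/(nb_1^2)+o_{\mathbb P}(1),\qquad k\le n.
$$
Hence $\tau\wedge n\ge b_3n$ with probability tending to one.

Finally, $|\sum_{t\le n_0}w_tW_t|\le KLn_0=o(n)$. By (4.12) the drift in (2.7) is thus at least $cb_0b_3/(2b_2)-o_{\mathbb P}(1)$. □

PROOF OF THEOREM 2.4. Let $k=k_n$ be any deterministic sequence in $[n_0,n]$. Write $\langle\cdot,\cdot\rangle_k$ and $\|\cdot\|_k$ for the empirical inner product and norm, averaged over $t\le k$, with functions evaluated at $X_t$. The main task is to show
$$
\|w-W^*\|_k\to0\quad\text{in probability}. \tag{4.13}
$$

On the event in C(iii), the total variation distance between $P_{t,\ell}$ and $P$ is at most $\delta+P(S^c)$. With (4.1), this gives $k^{-1}\sum_{t\le k}F(X_t)\to P(F)$ in $L_1$ for bounded $F$. By truncation, the same law of large numbers holds for $F\in L_1(P)$ whenever the $F(X_t)$ are uniformly integrable. The second bound in (4.12) then gives $\|w\|_k=O_{\mathbb P}(1)$.

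We first prove
$$
\langle w,W-W^*\rangle_k\to0\quad\text{in probability}. \tag{4.14}
$$
Consider the two kinds of paths
$$
m_\epsilon(x)=(\Phi+\epsilon g)(\beta^Tx),\qquad m_\epsilon(x)=\Phi((\beta\cos\epsilon+z\sin\epsilon)^Tx), \tag{4.15}
$$
where $g\in C_c^\infty(\mathbb R)$ and $z\perp\beta$ is a unit vector. Their derivatives at zero are $h=g(\beta^Tx)$ and $h=\Phi'(\beta^Tx)z^Tx$. These span a dense subspace of $\mathcal T$.

Take $\epsilon=\eta^2$ and $h_\epsilon=(m_\epsilon-m)/\epsilon$. For large $n$, $m_\epsilon$ agrees on $\{\|x\|\le R\}$ with a member of $\mathcal M$. Also $|h_\epsilon|\le C(1+\dot m)$. By (4.6), $k\ge\eta^{1/2}n$ and B(ii),
$$
\mathbb E|\langle w,h_\epsilon\rangle_k|\lesssim\frac\kappa{\eta^{9/2}n}+O(\eta^{1/2}),
$$
and the bound tends to zero even with its factor $L^c$. Moreover $\|h_\epsilon-h\|_k\to0$ in probability. To see this, apply the law of large numbers to $\sup_{0<\epsilon\le\epsilon_0}(h_\epsilon-h)^2$, whose integral tends to zero with $\epsilon_0$. Thus $\langle w,h\rangle_k\to0$. Approximating $W-W^*\in\mathcal T$ by linear combinations of such $h$, and using C(iv), we get (4.14).

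Next fix $\epsilon>0$. Lemma 4.5 provides a $K$-normal $v\in\mathcal V$ with $\|v-W^*\|_{L_2(P)}\le\epsilon$. Enlarge its compact set $S$ and choose $\delta$ so that $K^2\{2\delta+P(S^c)\}\le\epsilon^2$. Take $\ell$ from C(iii). On the event described there, put
$$
\lambda_t=(1-\delta)\,(dP|_S/dP_{t,\ell})(X_t)\in[0,1].
$$
Put $\lambda_t=0$ off that event and for $t\le\ell$. For large $n$, $v_t=\lambda_tv(X_t)$ satisfies the hypotheses of Lemma 4.4, as in the previous proof. Since $\mathbb E(1-\lambda_t)\le2\delta+P(S^c)$ for $t>\ell$,
$$
\limsup_n\ \mathbb E\,k^{-1}\sum_{t\le k}\{v_t-W^*(X_t)\}^2\le4\epsilon^2 .
$$
Apply Lemma 4.4, noting that its summands vanish at discarded times whatever the value of $W_t$. As $\|w-W\|_k=O_{\mathbb P}(1)$ and $\epsilon$ is arbitrary, we conclude that $\langle w-W^*,w-W\rangle_k\le o_{\mathbb P}(1)$. Now
$$
\|w-W^*\|_k^2=\langle w-W^*,w-W\rangle_k+\langle w,W-W^*\rangle_k-\langle W^*,W-W^*\rangle_k .
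$$
The last inner product tends to $P(W^*(W-W^*))=0$. With (4.14), this proves (4.13).

Take $k=n$. The drift in (2.5) tends to $\mu$. The martingale $n^{-1/2}\sum_t\{w_t-W^*(X_t)\}\varepsilon_t$ has predictable variation tending to zero, so it is $o_{\mathbb P}(1)$ by Lenglart's inequality. This gives the expansion in (2.9). The predictable variation of its leading sum tends to $\sigma^2$. The conditional Lyapunov condition follows from B(i) and $\max_tW^*(X_t)^2=o_{\mathbb P}(n)$. The martingale central limit theorem completes (2.9).

Finally let $\sigma>0$. By (4.9) and (4.13), $k^{-1}\sum_{t\le k}w_t^2\hat\varepsilon_t^2\to\sigma^2$. Taking $k=n_0$ gives $\hat\sigma\to\sigma$. Taking $k=\lfloor un\rfloor$, $0<u\le1$, and recalling that each added sign contributes $1/n$, gives $\tau/n\to1$.

The sums $\bar T_n$ and $\hat T_n/\hat\sigma$ differ by the terms indexed by $I=\{t\le n_0\}\cup\{\tau<t\le n\}$ and by $o_{\mathbb P}(n)$ added signs. Both index sets are predictable. By (4.13) and uniform integrability, $n^{-1}\sum_{t\in I}w_t^2\to0$ in probability. The drift, martingale and remainder parts of the difference therefore vanish, by the Cauchy–Schwarz inequality, Lenglart's inequality and (2.6), respectively. □

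PROOF OF COROLLARY 2.5. For $W=s$ we have $\mu/\sigma=\|W^*\|_{L_2(P)}/\varsigma$, which gives the stated power.

Let $h$ be a linear combination of derivatives of the paths (4.15). Perturbing link and index together gives null functions $m_n$ with $\sqrt n(m_n-m)\to h$ in $L_2(P)$. Their links have norm at most $\|\Phi\|_r+Cn^{-1/2}$. Multiplying them by $1-2C/(L\sqrt n)$ restores A(i), and does not change the limit because $L\to\infty$ and $m\in L_2(P)$.

Under $m_n$, the log likelihood ratio of the alternative is asymptotically $\mathcal N(-d^2/2,d^2)$, with $d=\|s-h\|_{L_2(P)}/\varsigma$. The Neyman–Pearson lemma bounds the limiting power by $\mathbb P(\mathcal N(d,1)>z_\alpha)$. Take the infimum over $h$. □

PROOF OF THEOREM 2.6. Put $h=(cn^{-1/2})^{1/r}$. Call $t$ isolated if $|X_{t1}-X_{j1}|\ge2h$ for all $j\ne t$. The number $N$ of other indices satisfies $\mathbb EN\le4n^2h$. Given the design, define
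$$
g(u)=\sum_{t\text{ isolated}}W(X_t)\,(h-|u-X_{t1}|)_+^r .
$$
At most one summand is nonzero at any point, and each has Hölder seminorm at most one. So $g$ has seminorm at most two, and $|g|\le1$ for large $n$. The identity on $[-2,2]$ has norm at most six. Thus $u+g(u)$ is an admissible null link for this design, regarded as deterministic.

The corresponding null mean equals the alternative mean at isolated points, and differs from it by at most $cn^{-1/2}$ at the others. The two Gaussian laws of the responses are therefore within $\frac12c\sqrt{N/n}$ in total variation. Averaging over the design bounds the power by
$$
\alpha+o(1)+c\sqrt{nh}.
$$
For $r=1/2$ we have $nh=c^2$, and for $r<1/2$ we have $nh\to0$. □

## REFERENCES

[1] Aït-Sahalia, Y., Bickel, P. J. and Stoker, T. M. (2001). Goodness-of-fit tests for kernel regression with an application to option implied volatilities. *J. Econometrics* **105**.

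[2] Bickel, P. J., Ritov, Y. and Stoker, T. M. (2006). Tailor-made tests for goodness of fit to semiparametric hypotheses. *Ann. Statist.* **34**.

[3] Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* **10**.

[4] Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization.* Springer.

[5] Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48**.

[6] Chen, S. X. and Van Keilegom, I. (2009). A goodness-of-fit test for parametric and semi-parametric models in multiresponse regression. *Bernoulli* **15**.

[7] Chen, X. and Fan, Y. (1999). Consistent hypothesis testing in semiparametric and nonparametric models for econometric time series. *J. Econometrics* **91**.

[8] Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *Proc. ICML.* arXiv:1712.06695.

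[9] Escanciano, J. C., Jacho-Chávez, D. T. and Lewbel, A. (2014). Uniform convergence of weighted sums of non and semiparametric residuals for estimation and testing. *J. Econometrics* **178**.

[10] Escanciano, J. C. and Song, K. (2010). Testing single-index restrictions with a focus on average derivatives. *J. Econometrics* **156**.

[11] Fan, Y. and Li, Q. (1996). Consistent model specification tests: Omitted variables and semiparametric functional forms. *Econometrica* **64**.

[12] Gao, J., King, M., Lu, Z. and Tjøstheim, D. (2009). Specification testing in nonlinear and nonstationary time series autoregression. *Ann. Statist.* **37**.

[13] Lai, T. L. and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. *Ann. Statist.* **11**.

[14] Leiner, J., Bibaut, A., Kallus, N., Ramdas, A. and Khamaru, K. (2026). Adaptive inference for functionals of M-estimands. arXiv:2609.39274.

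[15] Li, Q. (1999). Consistent model specification tests for time series econometric models. *J. Econometrics* **92**.

[16] Lin, L., Khamaru, K. and Wainwright, M. J. (2025). Semi-parametric inference based on adaptively collected data. arXiv:2303.02534.

[17] Maistre, S. and Patilea, V. (2019). Nonparametric model checks of single-index assumptions. *Statist. Sinica* **29**.

[18] McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* **2**.

[19] Neely, M. J. (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems.* Morgan & Claypool.

[20] Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* **63**.

[21] Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K. and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

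[22] Stoker, T. M. (1986). Consistent estimation of scaled coefficients. *Econometrica* **54**.

[23] Stute, W. and Zhu, L.-X. (2005). Nonparametric checks for single-index models. *Ann. Statist.* **33** 1048–1083.

[24] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

[25] von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**.

[26] Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *Proc. AISTATS.*

[27] Wang, Q. and Phillips, P. C. B. (2012). A specification test for nonlinear nonstationary models. *Ann. Statist.* **40**.

[28] Xia, Y., Li, W. K., Tong, H. and Zhang, D. (2004). A goodness-of-fit test for single-index models. *Statist. Sinica* **14**.
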